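# A Short Proof of Global Convergence for Federated PPO under Either Actor-Critic Update Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Reinforcement Learning (FRL), a client running Proximal Policy Optimization (PPO) can update its critic first (the baseline) or its actor first (FedRAC). Xie and Song bounded the optimality gap of both algorithms for neural Softmax and Gaussian policies. We give a short proof of their theorem. Every local actor update is an exact exponential-weights step along the logit increment that the client actually produced. One application of Hoeffding's lemma therefore covers both policy classes and both update orders, and it gives a smaller stepwise error term. The printed theorem omits a discount factor and a numerical constant. We restore both and show that neither omission is valid. We also bound the aggregation error without a heterogeneity term, for either order.

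## 1 Introduction

Global guarantees for policy optimization commonly combine the performance difference lemma [9] with a Kullback-Leibler (KL) potential. Liu et al. [11] took this route for neural PPO. Agarwal et al. [1] gave a short regret lemma for natural policy gradient when the log-policy is smooth in its parameters. ReLU networks lack this smoothness, and Cayci et al. [3] handled them through a log-linear approximation. More recently, Huang et al. [8] analyzed variants of PPO in contextual bandits as approximate mirror descent. In the federated setting, Yang et al. [13] studied natural Actor-Critic, and Labbi et al. [10] studied Softmax policy gradient with heterogeneous dynamics.

Xie and Song [12] observed that aggregation makes the order of the actor and critic updates significant. Their main result, Theorem 4.8, bounds the optimality gap under both orders. Its proof, the only one we know, adapts that of [11]. It introduces an ideal improved policy and, for FedRAC, a state-dependent mixture of action-value functions. It then expands a KL difference into five terms, once for each order, and applies Pinsker's inequality. This leaves a worst-case log-probability ratio, which is estimated separately for each policy class.

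How much of this is needed? We work directly with the realized logit increment, a viewpoint also found in [2, 6]. Its normalizing constant is controlled by the Hoeffding step from the textbook analysis of exponential weights [4]; expert algorithms were applied state by state to Markov decision processes in [5]. This is the smoothness step of [1] carried out on logits, where the network needs neither smoothness nor linearization. These tools are standard. Our contributions are the following.

- We prove the theorem of [12] with one argument for both policy classes. It uses no ideal policy, mixture of action-value functions, five-term expansion, Pinsker inequality, or moment estimate for the initialization. The whole proof is in Appendices A–C.
- We confine the update order to one estimate of the critic error. For FedRAC, this estimate follows from Hölder's inequality once it is averaged over clients.
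- We correct the printed statement and show that its two missing factors cannot be left out. We also give an aggregation bound that is the same for both orders.

## 2 Problem Formulation

This section fixes the setting, which is that of [12].

### 2.1 RL Problem

Client $n\in[N]$ has a Markov decision process $(\mathcal S,\mathcal A,\mu,P_n,\mathcal R,\gamma)$ with initial distribution $\mu$, bounded reward $\mathcal R$, and discount $\gamma\in(0,1)$. The value functions $V_n^\pi(s)$ and $Q_n^\pi(s,a)$ are the expectations of $\sum_{k\ge0}\gamma^k\mathcal R(s_k,a_k)$ under $\pi$ and $P_n$, started from $s$ and from $(s,a)$. The return and the normalized visitation distribution are
$$
\eta_n(\pi)=\mathbb E_{s\sim\mu}V_n^\pi(s),\qquad \rho_{\pi,n}=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k\in\cdot).
$$
We identify state distributions with their densities relative to a common dominating measure $ds$.

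### 2.2 FRL Problem

The objective is $\eta=\sum_nq_n\eta_n$, with positive weights summing to one. Let $\pi^*$ be an optimal stationary policy, and put $\rho_n^*=\rho_{\pi^*,n}$. The proofs apply equally to any fixed stationary comparator.

An unadorned $\mathbb E$ averages over the initialization and any other randomness of training. The symbol $\mathbb E_n^*$ averages in addition over $s\sim\rho_n^*$ and $a\sim\pi^*(\cdot|s)$.

## 3 Federated Neural PPO under Both Update Orders

Section 3.1 puts the two policy classes in a common form. Section 3.2 describes the algorithms.

### 3.1 Value Function and Policy Parameterization

The actor $f_\theta$ and the critic $Q^w$ are networks of the form
$$
m^{-1/2}\sum_{j=1}^m b_j\max\{\vartheta_j^\top(s,a),0\},\qquad \vartheta\in\{\theta,w\},\qquad \|(s,a)\|_2\le1.
$$
The signs $b_j$ are drawn uniformly and then frozen. The initial weights $\vartheta^0$ are bounded and centered, with equal variances and $\mathbb E\|\vartheta^0\|_2^2=1$. All iterates lie in the ball of radius $R_\vartheta$ around $\vartheta^0$. By the Cauchy–Schwarz inequality,
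$$
|f_\theta-f_{\theta'}|\le\|\theta-\theta'\|_2,\qquad |Q^w-Q^{w'}|\le\|w-w'\|_2. \tag{1}
$$

In round $t$, a Softmax policy on a finite set $\mathcal A$ is proportional to $\exp(f_\theta/\tau_t)$. A Gaussian policy on an interval $\mathcal A\subseteq[-1,1]$ is proportional to $\exp(-(a-f_\theta(s))^2/(2\sigma_t^2))$, where the actor sees only the state. (If one allows $\mathcal A=\mathbb R$, the stepwise term in [12] is infinite and there is nothing to prove.) Both classes have the form
$$
\pi^\theta(\cdot|s)\propto\exp(\lambda_tf_\theta+h_t). \tag{2}
$$
For Softmax policies, $\lambda_t=1/\tau_t$ and $h_t=0$. For Gaussian policies,
$$
\lambda_t=\frac{a-f_{\theta^0}(s)}{\sigma_t^2},\qquad h_t=\frac{f_{\theta^0}(s)^2-a^2}{2\sigma_t^2}-\log\sigma_t,
$$
because the two exponents then differ by a function of $s$ alone. In [12], $\lambda_t$ is written $c_t^{-1}$.

### 3.2 FedRAC and the Baseline

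Round $t=0,1,\dots$ starts from the global policy $\pi^t=\pi^{\theta^t}$. Client $n$ computes $\theta_n^{t+1}$ using a penalty parameter $\beta_t>0$ and a critic $\widehat Q_n^t$.

- In the **baseline**, $\widehat Q_n^t=Q^{w_n^t}$, where $w_n^t$ has just been fitted locally.
- In **FedRAC**, $\widehat Q_n^t=Q^{w^t}$, where $w^t=\sum_nq_nw_n^t$ averages the critics uploaded in the previous round, and $w_n^0=w^0$.

The server sets $\theta^{t+1}=\sum_nq_n\theta_n^{t+1}$. As in the analysis of [12], the sums run over all clients, and the local solvers enter only through their accuracy.

By (2), the new local policy satisfies, exactly,
$$
\pi^{\theta_n^{t+1}}\propto\pi^te^{g_n^t},\qquad g_n^t=\lambda_{t+1}f_{\theta_n^{t+1}}-\lambda_tf_{\theta^t}+\Delta h_t, \tag{3}
$$
where $\Delta h_t=h_{t+1}-h_t$. We call $g_n^t$ the logit increment.

## 4 Theoretical Analysis

The analysis uses one linear functional per client,
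$$
L_n^t(u)=\mathbb E_{s\sim\rho_n^*}\big\langle u(s,\cdot),\,\pi^*(\cdot|s)-\pi^t(\cdot|s)\big\rangle .
$$
Section 4.1 bounds the optimality gap by the average of $L_n^t(g_n^t)$, and bounds that by a gain in log-likelihood. Section 4.2 treats aggregation, and Section 4.3 adds up the gains.

We write $\rho_n^t=\rho_{\pi^t,n}$ and $Q_n^t=Q_n^{\pi^t}$, and denote the norm of $L^p(\rho_n^t\pi^t)$ by $\|\cdot\|_{n,p}$. Table 1 lists the remaining notation.

**Table 1: Terms and variables**

| Term | Definition |
|---|---|
| $D_{KL}^{*,0}$ | $\sum_nq_n\mathbb E_n^*\log(\pi^*/\pi^0)$ |
| $\psi_n^t$ | $\lVert(\rho_n^*/\rho_n^t)(\pi^*/\pi^t-1)\rVert_{n,2}$ |
| $Z$ | $\sum_nq_n\rho_n^*$ |
| $\Xi_n^t$ | $\big(\sum_iq_i\mathbb E_{s\sim\rho_i^t}(\rho_n^*/\rho_i^*)^2\big)\big(\sum_iq_i\mathbb E_{s\sim\rho_i^t}(\rho_i^*/Z)^8\big)^{1/2}$ |
| $e_n^t$ | $Q_n^t-Q^{w_n^t}$ |
| $\delta^t$ | $\max_i\lVert e_i^t\rVert_{i,8}$ |
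| $\Lambda_t$ | $\sup_{s,a}\lvert\lambda_t\rvert$ |
| $\varphi_n^{t+1}$ | $\mathbb E_n^*\sup_a\,(f_{\theta^0}^2+R_\theta^2)(\lambda_{t+1}-\lambda_t)^2$ |
| $\phi_{n,\max}^{t+1}$ | $\mathbb E\,\mathbb E_{s\sim\rho_n^t}\sup_a\,(\Delta h_t)^2$ |

### 4.1 Error Propagation

We need only the following consequence of Assumption 4.1 of [12].

**Assumption 4.1** (Concentrability). For all $n$ and $t$, the measure $\rho_n^*\pi^*$ is absolutely continuous with respect to $\rho_n^t\pi^t$, and $\psi_n^t<\infty$.

**Lemma 4.2** (Error Propagation). *Let Assumption 4.1 hold. Suppose that every client has actor accuracy*
$$
\|g_n^t-\beta_t^{-1}\widehat Q_n^t\|_{n,2}\le\Lambda_{t+1}\epsilon_n^{t+1} \tag{4}
$$
*and critic accuracy*
$$
\dot\epsilon_n^{t+1}\ge
\begin{cases}
\|e_n^t\|_{n,2}&\text{for the baseline},\\[2pt]
(\Xi_n^t)^{1/4}\delta^t+2R_w&\text{for FedRAC}.
\end{cases} \tag{5}
$$
*Put $\varepsilon_n^t=\psi_n^t(\Lambda_{t+1}\epsilon_n^{t+1}+\beta_t^{-1}\dot\epsilon_n^{t+1})$. Then*
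$$
(1-\gamma)\beta_t^{-1}\big(\eta(\pi^*)-\eta(\pi^t)\big)\le\sum_nq_n\big(L_n^t(g_n^t)+\varepsilon_n^t\big).
$$

The proof is in Appendix A.

*Remark 4.3.* The accuracy conditions used in the proof of [12] imply (4) and (5). The Softmax actor condition and the baseline critic condition are identical to ours. The other two cases are as follows.

*Gaussian actor.* The condition printed in Lemma 4.2 of [12] has a right side that still depends on $(s,a)$. The form used in Appendix C of that paper is
$$
3\|g_n^t-\Delta h_t-\beta_t^{-1}\widehat Q_n^t\|_{n,2}^2+3\|\Delta h_t\|_{n,2}^2+\tfrac34R_\theta^4\sigma_{t+1}^{-4}\le(\Lambda_{t+1}\epsilon_n^{t+1})^2 .
$$
This gives (4), since $(x+y)^2\le2x^2+2y^2$. (Their Table 1 averages the second term over the initialization. On that reading (4) holds in mean square, which suffices for the theorem when $\psi$, $\Lambda$ and $\epsilon$ are deterministic bounds.)

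*FedRAC critic.* Their condition is
$$
C\,(\Xi_n^t)^{1/2}\big((\delta^t)^2+(\mathcal E^t)^{1/2}\big)+8R_w^2\le(\dot\epsilon_n^{t+1})^2, \tag{6}
$$
where $\mathcal E^t\ge0$ is a further term that vanishes for identical clients. Their Appendix C has $C=4$, while the statement of their lemma has $C=1$. By Cauchy–Schwarz, (6) gives
$$
(\Xi_n^t)^{1/4}\delta^t+2R_w\le(1/C+1/2)^{1/2}\,\dot\epsilon_n^{t+1}.
$$
Thus (5) holds for $C=4$, and already for $C=2$. For $C=1$, it holds after multiplying $\dot\epsilon_n^{t+1}$ by $\sqrt{3/2}$.

The next lemma holds for any local update in the parameter ball, accurate or not.

**Lemma 4.4** (Stepwise Log-Likelihood Gain). *Put*
$$
M_n^{t+1}=6R_\theta^2\,\mathbb E_n^*\sup_a\lambda_{t+1}^2+3\varphi_n^{t+1}+\tfrac32\phi_{n,\max}^{t+1}.
$$
*For both policy classes,*
$$
\mathbb E\,L_n^t(g_n^t)\le\mathbb E_n^*\log\big(\pi^{\theta_n^{t+1}}/\pi^t\big)+M_n^{t+1}.
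$$

The proof is in Appendix B. Our $M_n^{t+1}$ is at most that of [12]. There, the coefficients $(6R_\theta^2,3)$ are replaced by $(20R_\theta^2+24,8)$ for Softmax policies. For Gaussian policies they are replaced by $(12R_\theta^2,6)$, and $\frac34R_\theta^4\sigma_{t+1}^{-4}$ is added. The state in the first term is left free in [12]. We average over it, and a supremum could only be larger.

### 4.2 Aggregation Error

As in [12], the aggregation error is
$$
\Omega^t=\Big|\sum_nq_n\mathbb E_n^*\log\big(\pi^{t+1}/\pi^{\theta_n^{t+1}}\big)\Big| .
$$
The theorem uses only this definition. The following estimate turns it into an explicit rate.

**Lemma 4.5** (Aggregation Error). *Under either update order, $\Omega^t\le2R_\theta/\tau_{t+1}$ for Softmax policies and $\Omega^t\le2R_\theta/\sigma_{t+1}^2$ for Gaussian policies.*

The proof is in Appendix D.

*Remark 4.6.* Lemma 4.6 of [12] bounds $\Omega^t$ by a sum of nonnegative terms. For the baseline alone, the sum includes $\beta_t^{-1}\kappa$, where $\kappa$ measures the disagreement between local critics. For Softmax policies, another term is $\sqrt6R_\theta/\tau_{t+1}$, which by itself exceeds our bound. The Gaussian term $R_\theta^2/\sigma_{t+1}^2$ is likewise at least our bound when $R_\theta\ge2$. In these cases $\kappa$ can be deleted, so its presence does not establish an advantage for either order.

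### 4.3 Global Convergence

Lemmas 4.2 and 4.4 now give the main result.

**Theorem 4.7** (Global Convergence Rate). *Let Assumption 4.1 and conditions (4) and (5) hold in rounds $0,\dots,T-1$. Put $\varepsilon^t=\mathbb E\sum_nq_n\varepsilon_n^t$ and $M^t=\sum_nq_nM_n^{t+1}$. For FedRAC and for the baseline, with Softmax or Gaussian policies,*
$$
\min_{0\le t<T}\mathbb E\big[\eta(\pi^*)-\eta(\pi^t)\big]\le\frac{D_{KL}^{*,0}+\sum_{t=0}^{T-1}(\varepsilon^t+M^t+\Omega^t)}{(1-\gamma)\sum_{t=0}^{T-1}\beta_t^{-1}} .
$$

The proof is in Appendix C. This is Theorem 4.8 of [12], with a smaller $M^t$ and three corrections to the printed statement.

1. **Discount.** The factor $1-\gamma$, present in the centralized theorem of [11], is missing in [12].
2. **FedRAC constant.** Condition (6) is read with $C=4$, as in the proof in [12]. Under the printed $C=1$, the theorem holds with $\sqrt{3/2}\,\dot\epsilon_n^{t+1}$ in place of $\dot\epsilon_n^{t+1}$.
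3. **Indices.** The $T$ rounds are numbered from $0$, so that the sum starts at the policy in $D_{KL}^{*,0}$. Each $\varepsilon^t$ is built from the errors of round $t$.

Appendix E shows that the statement is false if either of the first two corrections is omitted.

To obtain a rate, take Softmax policies and the schedule of [12], written as $\beta_t=\bar\beta$ and $\lambda_t=t/(\bar\beta T^{3/2})$. Then $\pi^0$ is uniform, so $D_{KL}^{*,0}\le\log|\mathcal A|$. Also, $\lambda_{t+1}\le1/(\bar\beta\sqrt T)$, and (1) with $\theta'=0$ gives $\mathbb E\sup f_{\theta^0}^2\le1$. Hence
$$
M^t\le\frac{6R_\theta^2}{\bar\beta^2T}+\frac{3(1+R_\theta^2)}{\bar\beta^2T^3},\qquad \Omega^t\le\frac{2R_\theta}{\bar\beta\sqrt T}.
$$
By the theorem, $(1-\gamma)\min_{t<T}\mathbb E[\eta(\pi^*)-\eta(\pi^t)]$ is at most
$$
\frac{\bar\beta\log|\mathcal A|+6R_\theta^2/\bar\beta}{T}+\frac{2R_\theta}{\sqrt T}+\frac{3(1+R_\theta^2)}{\bar\beta T^3}+\frac1T\sum_{t<T}\mathbb E\sum_nq_n\psi_n^t\Big(\frac{\epsilon_n^{t+1}}{\sqrt T}+\dot\epsilon_n^{t+1}\Big).
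$$
With $\bar\beta=R_\theta\sqrt{6/\log|\mathcal A|}$, the first term is $2R_\theta\sqrt{6\log|\mathcal A|}/T$. This recovers the rate in [12] without its terms involving $\kappa$ and the width $m$.

## 5 Conclusions and Limitations

The convergence theorem for federated PPO follows from the performance difference lemma, Hölder's inequality, and one exponential-weights step. The policy class enters through (2), and the update order enters through one bound on the critic error.

Like the original, the theorem is conditional on the accuracy of the local solvers, and it does not assert that their errors can be made small. For Gaussian policies with $R_\theta<2$, we do not claim that Lemma 4.5 implies the auxiliary aggregation bound of [12]. Theorem 4.7 depends on neither bound. Our results leave open whether one order is provably better, and they do not bear on the experiments of [12].

## References

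[1] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

[2] C. Alfano, R. Yuan, and P. Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. arXiv:2301.13139, 2023.

[3] S. Cayci, N. He, and R. Srikant. Finite-time analysis of entropy-regularized neural natural actor-critic algorithm. arXiv:2206.00833, 2022.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] E. Even-Dar, S. M. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3), 2009.

[6] Z. Gao et al. REBEL: Reinforcement learning via regressing relative rewards. *NeurIPS*, 2024.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

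[8] A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, and D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

[9] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[10] S. Labbi, P. Mangold, D. Tiapkin, and E. Moulines. On global convergence rates for federated softmax policy gradient under heterogeneous environments. *AISTATS*, 2026. arXiv:2505.23459.

[11] B. Liu, Q. Cai, Z. Yang, and Z. Wang. Neural proximal/trust region policy optimization attains globally optimal policy. arXiv:1906.10306, 2019.

[12] Z. Xie and S. Song. The actor-critic update order matters for PPO in federated reinforcement learning. arXiv:2506.01261, 2025.

[13] T. Yang, S. Cen, Y. Wei, Y. Chen, and Y. Chi. Federated natural policy gradient and actor critic methods for multi-task reinforcement learning. *NeurIPS*, 2024.

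# APPENDICES

## A Proof of Lemma 4.2

Fix a run and a round, and drop the round index where it is clear. We use two facts:
$$
L_n(Q_n)=(1-\gamma)\big(\eta_n(\pi^*)-\eta_n(\pi^t)\big),\qquad |L_n(u)|\le\psi_n\|u\|_{n,2}. \tag{7}
$$
The second is Cauchy–Schwarz under $\rho_n\pi^t$. The first is the performance difference lemma [9]. Indeed, with $V=V_n^{\pi^t}$, the quantity $L_n(Q_n)/(1-\gamma)$ is the mean of
$$
\sum_{k\ge0}\gamma^k\big(\mathcal R(s_k,a_k)+\gamma V(s_{k+1})-V(s_k)\big)
$$
along a trajectory of $\pi^*$, and the $V$ terms telescope to $-V(s_0)$.

Apply $L_n$ to the identity
$$
\beta^{-1}Q_n=g_n+(\beta^{-1}\widehat Q_n-g_n)+\beta^{-1}(Q_n-\widehat Q_n)
$$
and average over $n$. By (4) and (7), it remains to show that
$$
\sum_nq_nL_n(Q_n-\widehat Q_n)\le\sum_nq_n\psi_n\dot\epsilon_n .
$$
For the baseline, $Q_n-\widehat Q_n=e_n$, so this follows from (5) and (7).

For FedRAC, (1) shows that $Q_n-\widehat Q_n$ differs from $e_n$ by at most $2R_w$. By (5) and (7), it therefore suffices to prove
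$$
\sum_iq_iL_i(e_i)\le\delta\sum_nq_n\psi_n\Xi_n^{1/4}. \tag{8}
$$
Let $\int$ denote integration against $ds\,\pi^t(da|s)$ over $\{Z>0\}$. Put $r_i=\rho_i^*/Z$ and $v=Z\,|\pi^*/\pi^t-1|$. At each state, omit the terms of clients with $r_i=0$. The other clients have $\rho_i>0$ almost everywhere, by Assumption 4.1. Define
$$
U=\sum_iq_i\rho_ie_i^8,\quad X=\sum_iq_i\rho_ir_i^8,\quad Y=\sum_iq_i\rho_ir_i^{-2},\quad W=\sum_iq_i\rho_i^{-1/2}r_i^{3/2}.
$$
Hölder's inequality over the clients, in which the powers of $\rho_i$ cancel, gives
$$
\sum_iq_ir_i|e_i|\le U^{\frac18}X^{\frac1{24}}Y^{\frac16}W^{\frac23},\qquad
1=\sum_iq_ir_i\le\Big(\sum_iq_ir_i^2\Big)^{\frac12}\le X^{\frac1{12}}Y^{\frac1{12}}W^{\frac13}.
$$
Multiply these two inequalities, integrate against $v$, and expand $W$:
$$
\sum_iq_iL_i(e_i)\le\int v\sum_iq_ir_i|e_i|\le\sum_nq_n\int\Big(\frac{v^2r_n^2}{\rho_n}\Big)^{\frac12}(r_n^2Y)^{\frac14}X^{\frac18}U^{\frac18}.
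$$
By Table 1,
$$
\int\frac{v^2r_n^2}{\rho_n}=\psi_n^2,\qquad \Big(\int r_n^2Y\Big)\Big(\int X\Big)^{1/2}\le\Xi_n,\qquad\int U\le\delta^8.
$$
Hölder's inequality with exponents $2,4,8,8$ now gives (8). ∎

## B Proof of Lemma 4.4

Hoeffding's lemma [7] states that a random variable $G$ with values in an interval of length $\ell$ satisfies $\log\mathbb Ee^G\le\mathbb EG+\ell^2/8$. It holds because the second derivative of $x\mapsto\log\mathbb Ee^{xG}$ is the variance of a distribution on that interval, and so is at most $\ell^2/4$.

At a fixed state, write $\operatorname{osc}u=\sup_au-\inf_au$ and $g=g_n^t$. By (3) and Hoeffding's lemma,
$$
\log\frac{\pi^{\theta_n^{t+1}}}{\pi^t}=g-\log\langle e^g,\pi^t\rangle\ge g-\langle g,\pi^t\rangle-\tfrac18(\operatorname{osc}g)^2 .
$$
Since $\mathbb E_n^*[g-\langle g,\pi^t\rangle]=\mathbb E\,L_n^t(g)$, only the last term needs a bound. Write
$$
g=\lambda_{t+1}(f_{\theta_n^{t+1}}-f_{\theta^t})+(\lambda_{t+1}-\lambda_t)f_{\theta^t}+\Delta h_t.
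$$
By (1), $|f_{\theta_n^{t+1}}-f_{\theta^t}|\le2R_\theta$ and $f_{\theta^t}^2\le2(f_{\theta^0}^2+R_\theta^2)$. Using $\operatorname{osc}u\le2\sup_a|u|$ and $(x+y+z)^2\le3(x^2+y^2+z^2)$, we get
$$
\tfrac18(\operatorname{osc}g)^2\le6R_\theta^2\sup_a\lambda_{t+1}^2+3\sup_a\,(f_{\theta^0}^2+R_\theta^2)(\lambda_{t+1}-\lambda_t)^2+\tfrac38(\operatorname{osc}\Delta h_t)^2 .
$$
The function $\Delta h_t$ is a function of $s$ plus a function of $a$, so its oscillation is the same at every state. The last term therefore has mean at most $\frac32\phi_{n,\max}^{t+1}$ under any state distribution. Applying $\mathbb E_n^*$ finishes the proof. ∎

## C Proof of Theorem 4.7

Lemmas 4.2 and 4.4 and the definition of $\Omega^t$ give
$$
(1-\gamma)\beta_t^{-1}\mathbb E\big[\eta(\pi^*)-\eta(\pi^t)\big]\le\sum_nq_n\mathbb E_n^*\log\frac{\pi^{t+1}}{\pi^t}+\varepsilon^t+M^t+\Omega^t .
$$
Sum over $0\le t<T$. The logarithms are bounded and telescope to $\sum_nq_n\mathbb E_n^*\log(\pi^T/\pi^0)$. This is at most $D_{KL}^{*,0}$, because $D_{KL}(\pi^*\|\pi^T)\ge0$ at each state. Divide by $(1-\gamma)\sum_t\beta_t^{-1}$ and bound the minimum by the weighted average. ∎

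## D Proof of Lemma 4.5

By (2), $\pi^{t+1}\propto\pi^{\theta_n^{t+1}}e^u$ with $u=\lambda_{t+1}(f_{\theta^{t+1}}-f_{\theta_n^{t+1}})$. The logarithm of the normalizing constant lies between $\inf_au$ and $\sup_au$. Hence $|\log(\pi^{t+1}/\pi^{\theta_n^{t+1}})|\le\operatorname{osc}u$.

Put $d_n=\|\theta_n^{t+1}-\theta^{t+1}\|_2$. By (1), $\operatorname{osc}u\le2d_n/\tau_{t+1}$ for Softmax policies. For Gaussian policies, $u$ is affine in $a\in[-1,1]$, with slope at most $d_n/\sigma_{t+1}^2$ in absolute value, so $\operatorname{osc}u\le2d_n/\sigma_{t+1}^2$. Finally, a mean minimizes the average squared distance, which gives
$$
\Big(\sum_nq_nd_n\Big)^2\le\sum_nq_nd_n^2\le\sum_nq_n\|\theta_n^{t+1}-\theta^0\|_2^2\le R_\theta^2 .\qquad∎
$$

## E Necessity of the Corrections

As in Section 3.2, the local solvers are constrained only by the accuracy conditions.

Take two identical clients of equal weight, one state $s=0$, actions $\{0,1\}$, and reward $\mathcal R(a)=K(2a-1)$ with $K>0$. Use Softmax policies, $\beta_t=1$, width $m=2$, and independent uniform initial weights $\pm\frac12$. Set $R_w=3$, so that every $w$ of norm at most $2$ is allowed. Keep the actors at $\theta^0$, and give $\epsilon$ and $\dot\epsilon$ their smallest admissible values.

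For fixed $T$, let all temperatures tend to infinity. In the limit the policies are uniform, and
$$
Q_n^t=\mathcal R,\quad\psi_n^t=1,\quad D_{KL}^{*,0}=\log2,\quad M^t=\Omega^t=0,\quad\Lambda_{t+1}\epsilon_n^{t+1}=\|\widehat Q_n^t\|_{n,2}.
$$
The larger $M^t$ of [12] also tends to zero. The optimality gap tends to $K/(1-\gamma)$ in every round. A strict violation in this limit persists at large finite temperatures.

**The discount factor.** Let all local critics be zero. The limiting bound without $1-\gamma$ is finite and independent of $\gamma$. The gap exceeds it when $\gamma$ is close to $1$.

**The constant in (6).** Run FedRAC. With probability $1/4$, both output signs of the critic are $+1$. In that event, let the two clients upload action weights $(1,-1)$ and $(-1,1)$, with zero state weights. Otherwise, let both upload zero.

For $t\ge1$ we have $w^t=0$, so the limiting actor error vanishes. Both local critics equal $a/\sqrt2$ in the first event, where
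$$
\delta^t=\Big(\tfrac12K^8+\tfrac12\big(K-1/\sqrt2\big)^8\Big)^{1/8}=K-\frac1{2\sqrt2}+o(1)\qquad(K\to\infty).
$$
Otherwise they are zero and $\delta^t=K$.

Since $\Xi_n^t=1$ and $\mathcal E^t=0$, condition (6) with $C=1$ permits $\dot\epsilon_n^{t+1}=\sqrt{(\delta^t)^2+72}=\delta^t+o(1)$. Hence, for $t\ge1$,
$$
\varepsilon^t=K-\frac1{8\sqrt2}+o(1).
$$
Fix $K$ large enough that this is below $K$. As $T\to\infty$, the claimed bound tends to $\varepsilon^1/(1-\gamma)$, which is smaller than the gap $K/(1-\gamma)$. The statement with $C=1$ therefore fails even after the discount factor is restored.
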